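# The number of latent factors in two-level monotonic multistage recommender systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-level monotonic recommender of Dai, Shen and Pan shares $K$ nonnegative latent factors among all pairs of $T$ stages. We ask how large $K$ must be when feedback follows an ordinal latent factor model of rank $d$. Predictions from any one present stage need at most $d+3$ factors. For all stage pairs together, the worst-case requirement lies between orders $T^{d/4}$ and $T^{1+d/2}$ for every log-concave link. Both exponents are attained: the first by proportional hazards, and the second by the ordered logit model with closely spaced thresholds. Even two stages can require $2^{\Theta(d)}$ factors for binary features. The last result yields an optimal linear lower bound for majority in private-coin communication with postselection, a case left open by Göös, Pitassi and Watson. The lower bounds allow parameters of arbitrary magnitude.

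## 1 Introduction

A reader views an article, may then like it, and may then follow it. Dai, Shen and Pan (2021) predict every later action on such a chain from every earlier one, using a single nonnegative additive latent factor model. With $\Lambda$ user and item parameters per factor, their model has $(\Lambda+T)K$ parameters. An ordinal method, fitted once per present stage, has $\Lambda KT$. A standard method, fitted once per stage pair, has $\Lambda KT(T+1)/2$.

This comparison gives all three methods the same $K$, and the accompanying theory assumes that $K$ factors represent the Bayes rule. How many factors does the shared model need when each separate prediction problem has low rank?

### 1.1 Literature review and our contributions

We generate feedback from the cumulative link models of McCullagh (1980) with a low-rank score, as in the recommender of Koren and Sill (2011). We know of no earlier bound on the number of additive factors that these models require.

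The closest lower bounds concern communication with postselection, where a sign matrix is computed by comparing two nonnegative matrices with a multiplicative gap. Klauck (2003) proved a linear bound for majority when small probabilities are charged in the cost. Göös, Pitassi and Watson (2018) removed that charge and separated $\mathsf{PP}$ from the class built on weighted rectangles. They left open the class $\mathsf{UPostBPP}$, built on arbitrary nonnegative rank-one matrices.

Two recent results bear on that class. The intersection theorem of Bun and Juvekar (2026) implies a lower bound of order the square root of the input length, for halfspaces with exponentially large weights. Wunderlich (2026) proved an $\Omega(d^{1/4})$ bound for randomized $\mathsf{PP}$ protocols computing inner product modulo two on $d$ bits. A weaker polynomial bound for majority, and so the bare separation from $\mathsf{PP}$, can probably be derived from it. Our bound is linear.

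Our use of matrix scaling is a nonnegative analogue of the normalization of Forster (2002). Our Fourier estimate is a form of Radon transform smoothing, related to the discrepancy bound of Hatami, Hosseini and Lovett (2022). Our constructions start by completing a square, as in max-plus approximation (Gaubert, McEneaney and Qu, 2011) and positive random features (Choromanski et al., 2021).

The contributions are as follows.

- We determine the smallest and largest possible growth exponents of $K$ in $T$, namely $d/4$ and $1+d/2$, with no logarithmic losses.
- We show that too few factors force a polynomial lower bound on the classification regret, however the model is trained.
- We show that a second stage can raise $K$ from $d+3$ to $2^{\Theta(d)}$. This gives a separation of $O(\log d)$ against $\Omega(d)$ between $\mathsf{PP}$ and $\mathsf{UPostBPP}$.

## 2 Latent factor models on a monotonic chain

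For user $i\le n$ and item $j\le m$, let $1=Y^0_{ij}\ge Y^1_{ij}\ge\dots\ge Y^T_{ij}$ be feedback in $\{\pm1\}$. Put $\eta^{t't}_{ij}=\mathbb P(Y^t_{ij}=1\mid Y^{t'}_{ij}=1)$. With unit weights and no missing pairs, the multistage error is
$$
e(f)=\frac1{nm}\sum_{i,j}\sum_{0\le t'<t\le T}\mathbb P\big(Y^{t'}_{ij}=1,\ Y^t_{ij}f^{t't}_{ij}\le0\big).
$$
A Bayes rule $\bar f$ has the sign of $\eta^{t't}_{ij}-1/2$, with ties broken arbitrarily.

### 2.1 Nonnegative additive factors

For $K\ge1$, the class $\mathcal F_K$ of Dai, Shen and Pan consists of the rules
$$
f^{t't}_{ij}=h^0_{ij}-\sum_{r=t'+1}^t h^r_{ij},\qquad h^r_{ij}=\sum_{k=1}^Kq_{rk}a_{ik}b_{jk},\tag{1}
$$
with $a,b,q\ge0$ and $q_{0k}=1$. We take user and item identifiers as features, so that $a$ and $b$ are unrestricted. Other features give subclasses, to which our lower bounds also apply.

It is harmless to allow any $q_{0k}\ge0$, or to require $a,b>0$. A small perturbation makes these numbers positive without changing any nonzero sign of $f$, and $q_{0k}$ can then be absorbed into $a_{\cdot k}$.

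Fix $0<\gamma<1/2$. We call $f$ **$\gamma$-accurate** if
$$
f^{t't}_{ij}\big(\eta^{t't}_{ij}-1/2\big)>0\quad\text{whenever}\quad|\eta^{t't}_{ij}-1/2|\ge\gamma .
$$
This is weaker than representing the Bayes rule exactly.

### 2.2 Ordinal feedback of low rank

A *score of rank $d$* is a matrix $z_{ij}=\alpha_i+\beta_j+u_i^\top v_j$ with $u_i,v_j\in\mathbb R^d$. Feedback is generated by
$$
\mathbb P(Y^t_{ij}=1)=S(t-z_{ij}),\qquad 1\le t\le T.
$$
Thus $\eta^{t't}_{ij}=\eta^{t't}(z_{ij})$, where $\eta^{0t}(z)=S(t-z)$ and $\eta^{t't}(z)=S(t-z)/S(t'-z)$ for $t'\ge1$. The following assumption holds throughout.

**Assumption A (Link).** The function $S:\mathbb R\to(0,1)$ decreases from $1$ to $0$, and $G=-\log S$ is convex.

Examples are the probit link, the ordered logit link $S(s)=(1+e^{\tau s})^{-1}$, and the proportional hazards link $S(s)=\exp(-e^{\tau s})$. Here $\tau>0$ is the spacing of the thresholds.

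Let $K_\gamma(d,T)$ be the least $K$ such that $\mathcal F_K$ contains a $\gamma$-accurate rule for all $n,m$ and every score of rank $d$ with entries in $[0,T]$.

### 2.3 Connection with existing frameworks

The standard and ordinal methods need few factors for such feedback. Two-level monotonicity alone also costs nothing.

**Lemma 1 (Threshold rule).** *For every score of rank $d$, there are real numbers $\theta_{t't}$, nondecreasing in $t$ and nonincreasing in $t'$, such that $f^{t't}_{ij}=z_{ij}-\theta_{t't}$ is $\gamma$-accurate for all $\gamma$. For each fixed $t'$, the functions $(f^{t't})_{t>t'}$ have the form (1) with $K=d+3$.*

The cost arises when different present stages share the factors in (1). A user predicted to pass two stages has $h^1+h^2<h^0$. A user predicted to fail each of them has $h^1+h^2>2h^0$. The model must therefore create a multiplicative gap between two matrices of small nonnegative rank.

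## 3 Construction of latent factors

Call a matrix *separable* if it is a function of $i$ plus a function of $j$. Call its entrywise exponential a *positive product*. We use the same terms for functions of two arguments.

**Lemma 2 (Reduction to the score).** *(a) Every score of rank $d$ with entries in $[0,T]$ can be written as $\alpha_i+\beta_j+18Tu_i^\top v_j$ with $u_i,v_j\in[0,1)^d$.*

*(b) There is $\epsilon=\epsilon(S,\gamma)>0$ with the following property. If $|\eta^{t't}(z)-1/2|\ge\gamma$ and $|z'-z|\le\epsilon$, then $\eta^{t't}(z')$ lies strictly on the same side of $1/2$ as $\eta^{t't}(z)$.*

For a general link, we approximate the score by a maximum of $O(T^{d/2})$ separable matrices and copy each one for $O(T)$ possible score values. For proportional hazards, it suffices to approximate $e^{\tau z}$ by a ratio. A coarse numerator has a periodic error that the denominator can cancel, and this halves the exponent.

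**Lemma 3 (Ratio approximation).** *For $d\ge1$ and $\epsilon,R>0$, there are functions $F^+,F^-$ on $[0,1)^d\times[0,1)^d$, each a sum of at most $C(d,\epsilon)(1+R)^{d/4}$ positive products, such that*
$$
\big|\log(F^+/F^-)-Ru^\top v\big|\le\epsilon .
$$

## 4 Theory

In Theorems 1 and 2, $d\ge1$ and all constants depend only on $d$, $S$ and $\gamma$.

**Theorem 1.** *There are constants $c,C>0$ such that, for all $T\ge1$,*
$$
cT^{d/4}\le K_\gamma(d,T)\le CT^{1+d/2}.
$$
*Moreover, for $n=m=T^{d+1}$ there is a score of rank $d$ with entries in $[0,T]$ for which every $f\in\mathcal F_K$ with $K\le cT^{d/4}$ satisfies*
$$
e(f)-e(\bar f)\ge cK^{-4}.
$$

Neither exponent of $T$ can be improved.

**Theorem 2.** *(a) For the proportional hazards link, $K_\gamma(d,T)=\Theta(T^{d/4})$.*

*(b) If $S(s+1)/S(s)\ge1/2+\gamma$ for all $s$, then $K_\gamma(d,T)=\Theta(T^{1+d/2})$. This includes the ordered logit link with $\tau<\log2$ and $\gamma\le e^{-\tau}-1/2$.*

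Table 1 repeats the parameter comparison, now giving each method enough factors to be accurate.

| Method | Factors per fit | Parameters |
|---|---|---|
| Standard | $d+3$ | $O(\Lambda T^2)$ |
| Ordinal | $d+3$ | $O(\Lambda T)$ |
| Model (1), proportional hazards | $\Theta(T^{d/4})$ | $\Theta((\Lambda+T)T^{d/4})$ |
| Model (1), ordered logit as in Theorem 2 | $\Theta(T^{1+d/2})$ | $\Theta((\Lambda+T)T^{1+d/2})$ |

Table 1: Worst-case model sizes for fixed $d$, with $\Lambda=n+m$.

For this ordered logit feedback and large $T$, the comparison reverses. Model (1) is larger than the ordinal method for every $d\ge1$, and larger than the standard method for $d\ge3$.

We next fix the number of stages and let the rank grow.

**Theorem 3.** *Let $T=2$, and suppose that $S(s+1)/S(s)\le1/2-\gamma$ for some $s$, as holds for the probit and proportional hazards links. Index users and items by $x,y\in\{\pm1\}^d$, and let $z_{xy}=\nu(x^\top y+1/2)$, where $\nu=\nu(S,\gamma)$ is sufficiently large. For all large $d$, the least $K$ admitting a $\gamma$-accurate rule satisfies*
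$$
2^{cd}\le K\le3\cdot2^d,
$$
*where $c>0$ is absolute.*

For the same score and $T=1$, Lemma 1 gives $K\le d+3$. Theorem 3 rests on the following fact.

**Lemma 4 (Majority).** *Let $H^+,H^-$ be matrices indexed by $\{\pm1\}^d$, each a sum of at most $K$ nonnegative rank-one matrices. Suppose $H^+>\sqrt2H^-$ where $x^\top y\ge0$, and $H^->\sqrt2H^+$ elsewhere. Then $K\ge2^{cd}$ for an absolute $c>0$ and all large $d$.*

A $\mathsf{UPostBPP}$ protocol uses private coins and may abort. On every input it must answer with positive probability, and be correct with conditional probability at least $2/3$. Its cost is the number of bits sent.

**Corollary 1.** *Deciding whether $x^\top y\ge0$ on $\{\pm1\}^d$ has $\mathsf{UPostBPP}$ cost $\Theta(d)$ and $\mathsf{PP}$ cost $O(\log d)$. In particular, $\mathsf{PP}\not\subseteq\mathsf{UPostBPP}$ in communication complexity.*

These are worst-case results, and a particular data set may need far fewer factors. We do not claim that the regret exponent $4$ in Theorem 1 is optimal.

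## Technical Proofs

We repeatedly use the fact that $u^\top v-\|u+v-c\|^2/2$ is separable for every fixed vector $c$.

**Proof of Lemma 1.** By convexity of $G$, each $\eta^{t't}(z)$ is continuous and nondecreasing in $z$. It is also nonincreasing in $t$ and nondecreasing in $t'$. Take $\theta_{t't}=\inf\{z:\eta^{t't}(z)>1/2\}$, clipped to a bounded interval whose interior contains all scores. This proves the first claim.

By shifting coordinates and biases, write $z_{ij}+C=\alpha_i+\beta_j+u_i^\top v_j$ with $\alpha,\beta,u,v\ge0$ and $C$ large. Use these $d+2$ factors with $q_r=0$ for $r\ge1$. Add the constant factor $1$, with $q_{t'+1}=C+1+\theta_{t',t'+1}$ and $q_t=\theta_{t't}-\theta_{t',t-1}$ for $t>t'+1$. Then (1) equals $z_{ij}-\theta_{t't}$. $\square$

**Proof of Lemma 2.** (a) The score differs by a separable matrix from
$$
(u_i-u_1)^\top(v_j-v_1)=z_{ij}-z_{i1}-z_{1j}+z_{11}\in[-2T,2T].
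$$
Among the vectors $u_i-u_1$, choose a basis of their span with maximal volume. By Cramer's rule, all their coordinates in this basis lie in $[-1,1]$. The display therefore equals $2T\xi_i^\top\chi_j$ with $\xi_i,\chi_j\in[-1,1]^d$. Take the new vectors to be $(\xi_i+\mathbf 1)/3$ and $(\chi_j+\mathbf 1)/3$.

(b) Let $G'$ be the right derivative, and put
$$
L_0=\sup\{G'(s+1):G(s)-G(s-1)\le\log2\}.
$$
This is finite, since either $G'$ is bounded or the set of such $s$ is bounded above. Choose $\epsilon\le1$ with $L_0\epsilon<\gamma$.

The function $D=-\log\eta^{t't}$ satisfies $D(z)\ge G(t-z)-G(t-1-z)$, and $|D'(z)|\le G'(t-z)$ almost everywhere. If the claim fails, then $D(z^*)=\log2$ for some $z^*$ within $\epsilon$ of $z$. Hence
$$
|\eta^{t't}(z)-1/2|\le|D(z)-D(z^*)|\le L_0\epsilon<\gamma,
$$
a contradiction. $\square$

**Proof of Lemma 3.** Multiplying over coordinates reduces the claim to $d=1$. We may assume $R\ge R_0(\epsilon)$, since smaller $R$ is handled by replacing $u$ with $Ru/R_0$. Let $\ell=\lfloor R^{1/4}\rfloor$ and $A=R/\ell^2\in[\sqrt R,4\sqrt R]$. The function
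$$
F^+=\sum_{p=0}^{2\ell}e^{R\{uv-(u+v-p/\ell)^2/2\}}=e^{Ruv}\sum_{p=0}^{2\ell}e^{-A(\ell u+\ell v-p)^2/2}
$$
is a sum of $2\ell+1$ positive products.

Let $\bar u,\bar v$ be the fractional parts of $\ell u,\ell v$. The last sum contains the three terms
$$
\Gamma=\sum_{g=0}^2e^{-A(\bar u+\bar v-g)^2/2}\ge e^{-A/8}.
$$
Its other terms total at most $2\sum_{g\ge1}e^{-Ag^2/2}$. Thus $F^+=(1+o(1))e^{Ruv}\Gamma$, uniformly as $R\to\infty$. Now factor
$$
\Gamma=\big(e^{A\bar u\bar v}\Gamma\big)\cdot e^{-A\bar u}\cdot e^{Axy},\qquad x=\bar u,\quad y=1-\bar v .
$$
The first factor is a sum of three positive products. Define $F^-$ by replacing the last factor with
$$
\frac{\delta}{\sqrt{2\pi}}\sum_{c\,\in\,\delta A^{-1/2}\mathbb Z\,\cap\,[-1,3]}e^{A\{xy-(x+y-c)^2/2\}}.
$$
Divided by $e^{Axy}$, this is a Riemann sum of mesh $\delta$ for the standard normal density over an interval containing $[-\sqrt A,\sqrt A]$. So $F^-=(1+O(\delta)+o(1))\Gamma$, and $F^-$ has $O(R^{1/4}/\delta)$ terms. Choose $\delta$ small and then $R_0$ large. $\square$

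**Proof of Theorem 1.** *Upper bound.* Use the representation and the number $\epsilon$ of Lemma 2. Let $\ell=\lceil(9Td/(2\epsilon))^{1/2}\rceil$. For $c\in\{0,1/\ell,\dots,2\}^d$, the matrix
$$
z^c_{ij}=z_{ij}-9T\|u_i+v_j-c\|^2
$$
is separable, and $\hat z_{ij}=\max_cz^c_{ij}$ lies in $[z_{ij}-\epsilon/2,z_{ij}]$.

Introduce one factor $k=(c,\theta)$ for each $c$ and each $\theta\in\{0,\epsilon,\dots,\lceil T/\epsilon\rceil\epsilon\}$, with
$$
a_{ik}b_{jk}=e^{\lambda(\theta z^c_{ij}-\theta^2/2)},\qquad q_{rk}=-\log_2\eta^{r-1,r}(\theta)\quad(r\ge1).
$$
There are $O(T^{1+d/2})$ factors, and
$$
f^{t't}_{ij}=\sum_{c,\theta}e^{\lambda(\theta z^c_{ij}-\theta^2/2)}\log_2\big(2\eta^{t't}(\theta)\big).
$$
Since $\theta\ge0$, the exponent is maximal only when $\theta$ is a grid point nearest to $\hat z_{ij}$. Such a point is within $\epsilon$ of $z_{ij}$. By Lemma 2(b), all dominant terms have the correct strict sign whenever $|\eta^{t't}_{ij}-1/2|\ge\gamma$. There are finitely many predictions, so $f$ is $\gamma$-accurate for large $\lambda$.

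*Lower bound, Step 1: the instance.* Choose an integer $w\ge1$ with $S(1-w)\ge1/2+\gamma$ and $S(w)/S(0)\le1/2-\gamma$. Set
$$
L=2^d+2,\qquad W=1+Lw,\qquad M=W+w,\qquad\kappa=\frac{T}{3(d+2)}.
$$
We assume $T\ge3(M+2)$, since smaller $T$ is covered by decreasing $c$.

For $x=(\alpha,u)$ and $y=(\beta,v)$ in $[0,1)^{d+1}$, define
$$
\zeta(x,y)=T/3+\kappa(\alpha+\beta+u^\top v)\in[T/3,2T/3].
$$
The users and items are the points of $\{0,1/T,\dots,1-1/T\}^{d+1}$, and the score $z$ is the restriction of $\zeta$ to them. Given $f\in\mathcal F_K$, extend its factors and $z$ to the cube by rounding coordinates down. Then $\zeta-1<z\le\zeta$. Below, $\mathbb E$ and $|\cdot|$ refer to Lebesgue measure on pairs $(x,y)$.

Let $B_s=\{\lfloor\zeta\rfloor=s\}$. Sums over $s$ run from $\lfloor T/3\rfloor$ to $\lfloor2T/3\rfloor$, and all other $B_s$ are empty. On $B_s$ we have $|z-s|<1$, so $\eta^{0,s-w}\ge1/2+\gamma$. By convexity of $G$, we also have
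$$
\eta^{t',t'+w}\le1/2-\gamma\qquad\text{for }t'=s+1+lw,\quad0\le l<L.
$$
Let $\mathcal E$ be the set where $f$ lacks the correct strict sign for at least one of these $L+1$ stage pairs. Each of their present stages is reached with probability at least $S(W+1)$. Therefore
$$
e(f)-e(\bar f)\ge2\gamma S(W+1)\,|\mathcal E|,\tag{2}
$$
and $\mathcal E$ is empty if $f$ is $\gamma$-accurate.

For every integer $p$, put
$$
Q_{pk}=\sum_{1\le r\le\min(p+W,T)}q_{rk},\qquad U_p=\sum_kQ_{pk}\,a_k(x)b_k(y).
$$
Adding the $L$ negative predictions, and separately using the positive one, gives
$$
U_s\ge Lh^0\quad\text{and}\quad U_p\le h^0\ \text{ for all }p\le s-M,\qquad\text{on }B_s\setminus\mathcal E.\tag{3}
$$

*Step 2: scaling.* We may assume $a,b>0$, because a small perturbation can only shrink $\mathcal E$. Sinkhorn (1967) proved that a positive rectangular matrix can be rescaled by positive row and column multipliers to have any prescribed positive row and column sums with equal totals.

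Apply this to $(a_{ik})$, divide the columns of $b$ by the column multipliers, and normalize the rows of $b$. No sign of $f$ changes, and we obtain
$$
\sum_ka_k(x)=\sum_kb_k(y)=1,\qquad\mathbb Ea_k=\frac1K.\qquad\text{Hence}\quad h^0\le1,\quad\mathbb Eh^0=\frac1K.\tag{4}
$$

*Step 3: comparing bands.* Let $\phi(t)=\min(t,1/t)$ with $\phi(0)=0$, and define
$$
\Phi_s=\sum_k\phi(Q_{sk}a_kb_k),\qquad A_k=\bigcup_s\big(B_s\cap\{Q_{sk}a_kb_k>1\}\big).
$$
For $t>0$, the characteristic function of the Cauchy law gives
$$
\phi(t)=\int_{\mathbb R}t^{\mathrm i\omega}\frac{d\omega}{\pi(1+\omega^2)}.
$$
Each nonzero summand of $\Phi_s$ is thus an average of products $a(x)b(y)$ with $|a|=|b|=1$. Lemma 5 below, with its constant $\rho=O(T^{-1-d/2})$, yields
$$
\mathbb E[\Phi_s\mathbb I_{B_s}]\le\sum_{l=1}^d\binom dl\mathbb E[\Phi_s\mathbb I_{B_{s+lM}}]+K\rho.\tag{5}
$$

On $B_s$, outside $\mathcal E\cup\bigcup_kA_k$, we have $\Phi_s=U_s\ge Lh^0$. On $B_{s+lM}\setminus\mathcal E$ with $l\ge1$, we have $\Phi_s\le U_s\le h^0$. Everywhere, $0\le\Phi_s\le K$. Summing (5) over $s$ and using (4), we get
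$$
\frac LK-L\sum_k|A_k|-L|\mathcal E|\le(2^d-1)\Big(\frac1K+K|\mathcal E|\Big)+TK\rho.
$$
Since $L-(2^d-1)=3$, Lemma 6 below gives
$$
K^{-2}\le C\big(T^{-d/2}+|\mathcal E|^{1/2}\big).
$$
If $K\le cT^{d/4}$ with $c$ small, then $|\mathcal E|\ge(2C)^{-2}K^{-4}$. So $f$ is not $\gamma$-accurate, and (2) bounds its regret from below. $\square$

**Lemma 5 (Smoothing).** *Let $\rho=(4\pi M)^{d/2}\kappa^{-1-d/2}$. For all bounded measurable $a,b:[0,1)^{d+1}\to\mathbb C$ and all integers $s$,*
$$
\Big|\sum_{l=0}^d(-1)^l\binom dl\mathbb E\big[a(x)b(y)\mathbb I_{B_{s+lM}}\big]\Big|\le\rho\|a\|_2\|b\|_2 .
$$

**Proof of Lemma 5.** The sum equals $\mathbb E[ab\,\psi(\zeta-s)]$, where $\psi=\sum_l(-1)^l\binom dl\mathbb I_{[lM,lM+1)}$. The Fourier transform of $\psi$ satisfies
$$
|\hat\psi(\xi)|\le|1-e^{-2\pi\mathrm iM\xi}|^d\le\min(2,2\pi M|\xi|)^d\le(4\pi M|\xi|)^{d/2}.
$$
Put $\tilde a_\xi(u)=\int a(\alpha,u)e^{2\pi\mathrm i\kappa\xi\alpha}d\alpha$, and define $\tilde b_\xi(v)$ likewise. Parseval's identity for fixed $u,v$ turns the sum into
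$$
\int\hat\psi(\xi)e^{2\pi\mathrm i\xi(T/3-s)}\iint\tilde a_\xi(u)\tilde b_\xi(v)e^{2\pi\mathrm i\kappa\xi u^\top v}\,du\,dv\,d\xi.
$$
By Plancherel's theorem in $\mathbb R^d$, the inner double integral has modulus at most $|\kappa\xi|^{-d/2}\|\tilde a_\xi\|_2\|\tilde b_\xi\|_2$. By the same theorem in $\mathbb R$, $\int\|\tilde a_\xi\|_2^2\,d\xi=\kappa^{-1}\|a\|_2^2$, and similarly for $b$. The Cauchy–Schwarz inequality finishes the proof. $\square$

**Lemma 6 (Large terms).** *Under (3) and (4), $|A_k|\le C(T^{-d/2}+|\mathcal E|^{1/2})$ for every $k$.*

**Proof of Lemma 6.** Change variables from $(x,y)$ to $u$ and $\omega=(\sigma,\theta,\xi)$, where
$$
\sigma=u+v,\qquad\theta=\alpha+\sigma^\top u-\|u\|^2/2,\qquad\xi=\alpha+\beta+u^\top v.
$$
This is a volume-preserving bijection of $\mathbb R^{2d+2}$. On our domain, $\sigma\in[0,2]^d$ and $\omega$ lies in a box of volume $V=V(d)$. Let $\mu(\omega)$ be the measure of the fiber of $A_k$ over $\omega$.

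Two points $(x,y)$ and $(x',y')$ of this fiber have a common value $\zeta_0$ of $\zeta$, so they lie in the same $B_s$. Direct substitution gives
$$
\zeta(x,y')=\zeta(x',y)=\zeta_0+\kappa\|u-u'\|^2/2.
$$
The product of $Q_{sk}a_k(x)b_k(y')$ and $Q_{sk}a_k(x')b_k(y)$ exceeds $1$. Hence $U_s>1\ge h^0$ at one of the two crossed points. If $\|u-u'\|^2\ge2M/\kappa$, that point has $\lfloor\zeta\rfloor\ge s+M$, so it belongs to $\mathcal E$ by (3). It follows that
$$
\mu(\omega)^2\le(8M/\kappa)^{d/2}\mu(\omega)+2\iint\mathbb I_{\mathcal E}(x,y')\,du\,du'.
$$
For fixed $\sigma$, the map $(u,u',\theta,\xi)\mapsto(x,y')$ is also a volume-preserving bijection. Integrating over $\omega$ and applying the Cauchy–Schwarz inequality gives
$$
|A_k|^2/V\le(8M/\kappa)^{d/2}|A_k|+2^{d+1}|\mathcal E|.
$$
Solving this quadratic inequality proves the lemma. $\square$

**Proof of Theorem 2.** Theorem 1 supplies the lower bound in (a) and the upper bound in (b).

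(a) Let $\lambda_1=e^\tau$, and $\lambda_r=e^{\tau r}-e^{\tau(r-1)}$ for $r\ge2$. Then
$$
-\log\eta^{t't}(z)=e^{-\tau z}\sum_{r=t'+1}^t\lambda_r.
$$
Apply Lemma 2(a), and then Lemma 3 with $R=18\tau T$ and tolerance $\tau\epsilon$. Absorb $e^{\tau(\alpha_i+\beta_j)}$ into $F^+$. This gives $F^+/F^-=e^{\tau z'}$ with $|z'-z|\le\epsilon$, using $O(T^{d/4})$ positive products in all.

Take $h^0=(\log2)F^+$ and $h^r=\lambda_rF^-$. Then $f^{t't}$ has the sign of $\eta^{t't}(z')-1/2$, so $f$ is $\gamma$-accurate by Lemma 2(b).

(b) Use the instance of Step 1 and a $\gamma$-accurate $f\in\mathcal F_K$ with $a,b>0$. Then (3) holds with $\mathcal E=\emptyset$. The hypothesis forces $f^{r-1,r}>0$ for $r\ge2$, and (3) gives $h^1\le h^0$. Thus $h^r\le h^0$ for all $r$.

This time, use Sinkhorn's theorem to make every row and column mean of $h^0$ equal to $1$. By the Cauchy–Schwarz inequality, $\mathbb E[h^0a_kb_k]\le\|a_k\|_2\|b_k\|_2$. Put $q_k^*=\max_{r\ge1}q_{rk}$. Since $q_k^*a_kb_k\le h^0$, we obtain
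$$
q_k^*\|a_k\|_2\|b_k\|_2\le1.\tag{6}
$$

Let $D_{sk}=(Q_{sk}-2Q_{s-M,k})_+$. Whenever $D_{sk}>0$,
$$
D_{sk}\le Q_{sk}<2(Q_{sk}-Q_{s-M,k})\le2Mq_k^*.
$$
Within one residue class modulo $M$, the value $Q_{sk}$ more than doubles from each such $s$ to the next. Summing $M$ geometric series gives
$$
\sum_sD_{sk}\le4M^2q_k^*.\tag{7}
$$

By (3), $\sum_{s,k}D_{sk}\mathbb E[a_kb_k\mathbb I_{B_s}]\ge L-2=2^d$. On the other hand, Lemma 5 and $D_{sk}\le Q_{sk}$ bound this sum by
$$
\sum_{l=1}^d\binom dl\sum_s\mathbb E[U_s\mathbb I_{B_{s+lM}}]+\rho\sum_{s,k}D_{sk}\|a_k\|_2\|b_k\|_2 .
$$
By (3), (6) and (7), this is at most $2^d-1+4M^2\rho K$. Hence $K\ge(4M^2\rho)^{-1}=\Omega(T^{1+d/2})$.

Finally, the ordered logit link satisfies $S(s+1)/S(s)>e^{-\tau}$ for all $s$. $\square$

**Proof of Lemma 4.** We use the main lemma of Razborov (1992). Let $\pi_0$ and $\pi_1$ be uniform on pairs of $l$-subsets of a $(4l-1)$-set with intersection size $0$ and $1$, respectively. There are absolute constants $c_0,c_1\in(0,1)$ such that, for all large $l$ and every product set $\mathcal R$,
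$$
c_0\pi_0(\mathcal R)\le\pi_1(\mathcal R)+2^{-c_1l}.
$$

Take $l=\lfloor d/8\rfloor$, and let $\mu_t$ be uniform on pairs in $\{\pm1\}^d$ at Hamming distance $t$. Encoded as strings, the pairs drawn from $\pi_0$ and $\pi_1$ have distances $2l$ and $2l-2$. For an integer $t\in[d/4,3d/4]$, pad them to length $d$ with fixed strings at distance $t-2l$. Then apply a common uniformly random isometry of the cube.

The resulting laws are $\mu_t$ and $\mu_{t-2}$. For each fixed isometry, the preimage of a product set is a product set. Averaging Razborov's inequality, and using the symmetry $y\mapsto-y$, gives for either sign
$$
c_0\mu_t(\mathcal R)\le\mu_{t\pm2}(\mathcal R)+2^{-c_1l},\qquad d/4\le t\le3d/4.\tag{8}
$$
Integrating over level sets extends (8) to products $a(x)b(y)$ with $0\le a,b\le1$.

Choose an absolute integer $p$ with $2^{p/2}\ge2/c_0$, and replace $H^\pm$ by their entrywise $p$th powers. The gap is now at least $2/c_0$, and $H=H^++H^-$ has $N\le2K^p$ rank-one terms.

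Restrict to strings with an even number of negative coordinates. Perturb the factors to be positive, scale them as in (4), and extend them by zero to the other strings. The gap inequalities persist in non-strict form. Moreover, $H\le1$, its mean over all pairs is $1/(4N)$, and $\mu_t(H)=0$ for odd $t$. Each of $H^+$, $H^-$ and $H$ satisfies (8) with error term $\delta=N2^{-c_1l}$.

Let $t_0=2\lfloor d/4\rfloor$, so that $t_0\le d/2<t_0+2$. Put $X=\mu_{t_0}(H^+)$ and $Y=\mu_{t_0+2}(H^-)$. By (8) and the gap,
$$
c_0X\le c_0Y/2+\delta,\qquad c_0Y\le c_0X/2+\delta.
$$
Hence $X\le2\delta/c_0$ and $\mu_{t_0}(H)\le4\delta/c_0$. Induction with (8) gives
$$
\mu_{t_0\pm2j}(H)\le(4\delta/c_0)(2/c_0)^j
$$
as long as the distance stays in $[d/4,3d/4]$.

For $0<\epsilon\le1/4$, split the mean of $H$ according to whether $|t-d/2|\le\epsilon d$. Hoeffding's inequality gives
$$
\frac1{4N}\le2e^{-2\epsilon^2d}+\frac{4N}{c_0}\,2^{-c_1l}\,(2/c_0)^{1+\epsilon d/2}.
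$$
Fix $\epsilon$ so small that $(2/c_0)^{\epsilon/2}\le2^{c_1/16}$. One of the two terms on the right is at least $1/(8N)$. Either case gives $N\ge2^{\Omega(d)}$, and hence $K\ge2^{\Omega(d)}$. $\square$

**Proof of Theorem 3.** For large $\nu$, the condition $x^\top y\ge0$ implies $\eta^{02}\ge1/2+\gamma$. Since $S(s+1)/S(s)$ is nonincreasing, the condition $x^\top y<0$ implies $\eta^{01},\eta^{12}\le1/2-\gamma$. A $\gamma$-accurate rule thus has $h^1+h^2<h^0$ in the first case and $h^1+h^2>2h^0$ in the second. Apply Lemma 4 with $H^+=\sqrt2h^0$ and $H^-=h^1+h^2$.

For the upper bound, take $h^0=1$ and $h^r=-\log_2\eta^{r-1,r}$ for $r=1,2$. Represent each of these three matrices with one factor per row. $\square$

**Proof of Corollary 1.** In a private-coin protocol of cost $\ell$, the probability of each transcript has the form $a(x)b(y)$ with $a,b\ge0$. The probabilities of answering yes and no therefore satisfy the hypothesis of Lemma 4 with $K=2^{O(\ell)}$. So $\ell=\Omega(d)$, and sending $x$ gives the matching upper bound.

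For the $\mathsf{PP}$ bound, compare one random coordinate, with a bias of order $1/d$ to break ties. This uses $O(\log d)$ bits and has advantage $\Omega(1/d)$. $\square$
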